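\documentclass[11pt,oneside]{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm}

\def\me{\mathrm e}
\def\dif{\mathrm d}
\def\var{\mathrm{var}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\TR{{\mathrm{\scriptscriptstyle TR}}}

\newtheorem{pro}{Proposition}

\begin{document}

\begin{titlepage}

\begin{center}
{\Large On the price of triple robustness in\\[.05in] logistic partially linear models}

\vspace{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
In a logistic partially linear model, the coefficient of an exposure can be estimated doubly robustly by pairing a working model for the nonparametric component with one for the mean exposure among controls, or with one for the mean exposure among cases. We ask whether a single estimator can be uniformly accurate when any one of the three models is correct. We answer this for a bounded, nondegenerate exposure, bounded log odds, and $d$ covariates with an unknown bounded density on the unit cube. If the exposure is binary, or categorical with saturated coding, the rate $n^{-1/2}$ is attainable without smoothness. For every other set of exposure values, no estimator is uniformly consistent without smoothness. For these exposures, if the nonparametric component and the fitted working functions have H\"older--Zygmund smoothness $s$, the minimax rate is $n^{-1/2}$ for $s>d/4$, $n^{-1/2}(\log n)^{3/4}$ for $s=d/4$, and $n^{-2s/d}$ for $s<d/4$. All three rates are attained, without knowledge of $s$, by using a multiscale lack-of-fit statistic to choose between the two doubly robust estimators. We also find the minimax rate when the true exposure means have smoothness $t$ with $t\le s$ and $t<d/4$. The threshold for $s$ is unchanged.

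\paragraph{Key words and phrases.} Logistic models; Minimax rates; Model selection; Multiple robustness; Odds ratio; Partially linear models.

\end{titlepage}

\section{Introduction}

Let $Y$ be a binary response, $Z\in\mathbb R^p$ an exposure, and $X\in[0,1]^d$ a vector of covariates. From $n$ independent copies of $(Y,Z,X)$, we wish to estimate $\beta^*$ in the logistic partially linear model
\begin{align}
P(Y=1|Z,X)=\mbox{expit}\{\beta^{*\T}Z+g^*(X)\}, \label{eq:model}
\end{align}
where $g^*$ is unknown and $\mbox{expit}(u)=1/(1+\me^{-u})$. Write $f_y^*(X)=E(Z|Y=y,X)$ for the mean exposure among controls ($y=0$) and among cases ($y=1$).

Chen (2007) and Tchetgen Tchetgen et al.~(2010) obtained estimators that are consistent if a working model is correct either for $g^*$ or for the conditional density of $Z$ among controls. Tan (2019) showed that the density model can be replaced by a model for $f_0^*$, and remarked that a model for $f_1^*$ serves equally well. The pair $(g^*,f_0^*)$ has since been used with high-dimensional and machine learning methods (Liu et al.~2021; Dukes et al.~2021; see also Bonvini et al.~2024).

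Tan's remark leaves an analyst with three working models and two doubly robust estimators. Can these be merged into one estimator that is accurate whenever any one of the three models is correct? To our knowledge this question has not been studied. We answer it in the minimax sense, for bounded $Z$ and under the boundedness and nondegeneracy conditions of Section~\ref{sec:TR}.

If $Z$ takes only $p+1$ values, the merger costs nothing in rate. Otherwise no estimator is uniformly consistent without further assumptions, even if the working means are two given constants, one of which is exactly right. Knowing which one is right would yield the rate $n^{-1/2}$. The cost of not knowing is governed by smoothness. Suppose that $g^*$ and the fitted working functions have smoothness $s$, and that $f_0^*$ and $f_1^*$ have smoothness $t$, where $0\le t\le s$ and $t<d/4$. We show that the minimax rate is
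\begin{align}
\rho_n=\begin{cases}
n^{-1/2}, & s>d/4,\\
n^{-1/2}(\log n)^{3/4}, & s=d/4,\\
n^{-2(s+t)/(d+4t)}, & s<d/4 .
\end{cases} \label{eq:rate}
\end{align}
The main case is $t=0$, in which no smoothness is asked of the distribution of $(Z,X)$. Our estimator attains (\ref{eq:rate}) without using $s$. For $s>d/4$ and a consistent outcome fit, a sample-split version also gives Wald confidence regions that are valid whichever mean model is correct.

Earlier work on combining several working models includes calibration (Han \& Wang 2013) and selection among doubly robust estimators (Robins et al.~2007; Cui \& Tchetgen Tchetgen 2024). There, competing candidates estimate the same nuisance function. Here they estimate two different functions, and this is the source of the difficulty.

Several of our tools are borrowed. The lower bounds use mixtures of rough nuisance functions, as in Robins \& Ritov (1997), Ingster \& Suslina (2003) and Robins et al.~(2009). The last of these papers finds a threshold of $d/4$ for the \emph{average} smoothness of two nuisance functions, in problems with no working models. Our selection statistic is a multiscale form of the kernel statistic of Zheng (1996). The polynomial exponents in (\ref{eq:rate}) also arise as detection boundaries for two-sample testing in dual smoothness norms (Tang \& Yang 2023), and our upper bound uses the same duality.

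\section{Triply robust estimation} \label{sec:TR}

Let $Z$ take values in a bounded Borel set $\mathcal Z\subset\mathbb R^p$ that is not contained in an affine hyperplane. For $s>0$, the H\"older--Zygmund norm of a function on $\mathbb R^d$ is
\begin{align*}
\|D\|_{C^s}=\sup_x|D(x)|+\sup_{x,\,h\ne0}|h|^{-s}\,\big|\Delta_h^{\lfloor s\rfloor+1}D(x)\big|,
\end{align*}
where $\Delta_hD(x)=D(x+h)-D(x)$. It is equivalent to the usual H\"older norm when $s$ is not an integer. For a function on $[0,1]^d$ we take the infimum over extensions, and we put $\|D\|_{C^0}=\sup|D|$.

Throughout, $0\le t\le s$, $t<d/4$ and $n\ge3$. For a constant $L$, let $\mathcal P(s,t)$ be the set of laws satisfying (\ref{eq:model}) under which $X$ has a density bounded by $L$ and
\begin{align*}
|\beta^*|\le L,\quad \|g^*\|_{C^s}\le L,\quad \max_y\|f_y^*\|_{C^t}\le L,\quad E\{\var(Z|X)\}\succeq L^{-1}I .
\end{align*}
Thus $\mathcal P(0,0)$ involves no smoothness. The letters $c$ and $C$ denote positive constants depending at most on $(\mathcal Z,d,s,t,L)$, and $E_n$ denotes a sample average.

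The working models are represented by a fit $w=(\tilde\beta,g,f_0,f_1)$. Here $\tilde\beta^\T Z+g(X)$ is the fitted log odds from a working logistic regression, and $f_y$ is the fitted model for $f_y^*$. We treat $w$ as nonrandom, as is appropriate when it comes from a separate part of the sample. Call $w$ \emph{$s$-admissible} if $|\tilde\beta|$, $\|g\|_{C^s}$, $\|f_0\|_{C^s}$ and $\|f_1\|_{C^s}$ are at most $L$. Its errors are measured by
\begin{gather*}
\epsilon_y=E^{1/2}\{|f_y(X)-f_y^*(X)|^2\},\qquad
\epsilon_g=|\tilde\beta-\beta^*|+E^{1/2}[\{g(X)-g^*(X)\}^2],\\
\delta_g=|\tilde\beta-\beta^*|+\|g-g^*\|_{C^s}.
\end{gather*}
A correctly specified regular parametric model has an error of order $n^{-1/2}$.

We begin with a convex form of the two doubly robust estimators. For $y=0,1$, put $\sigma_y=1-2y$, $I_y=1\{Y=y\}$, $R_y=Z-f_y(X)$ and $\eta_y=\tilde\beta^\T f_y(X)+g(X)$. Let $\hat\beta_y$ minimize
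\begin{align*}
\ell_y(\beta)=E_n\left\{I_{1-y}\,\me^{-\sigma_y\beta^\T R_y}+I_y\,\me^{\sigma_y\eta_y}\sigma_y\beta^\T R_y\right\}
\end{align*}
over $|\beta|\le2L$. The gradient of $\ell_y$ is $-\sigma_yE_n\{r_y(\beta)\}$, where
\begin{align*}
r_y(\beta)=\left\{I_{1-y}\,\me^{-\sigma_y\beta^\T R_y}-I_y\,\me^{\sigma_y\eta_y}\right\}R_y .
\end{align*}
The function $r_0$ is the estimating function of Tan (2019), with weight $\me^{\eta_0}$ and with the working log odds held fixed at $Z=f_0(X)$ instead of $Z=0$. This centering makes $\ell_y$ a convex loss of the calibration type in Tan (2020). The following is a finite-sample version of Tan's double robustness. Proofs are collected in the Appendix.

\begin{pro} \label{pro:DR}
For every law in $\mathcal P(0,0)$ and every $0$-admissible fit,
\begin{align*}
E|\hat\beta_y-\beta^*|\le C(n^{-1/2}+\epsilon_g\epsilon_y),\qquad y=0,1 .
\end{align*}
\end{pro}

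So either mean model can be paired with the outcome model, with no smoothness. The next result shows that the two mean models cannot in general be paired with each other.

\begin{pro} \label{pro:impossible}
Let $\mathcal Z=\{-1,0,1\}$, and let $\beta_0$ and $\beta_1$ be any two positive numbers. There are constants $f_0$, $f_1$ and $L$ with the following property. If $\mathcal H_y$ is the set of laws in $\mathcal P(0,0)$ with $f_y^*\equiv f_y$ and $\beta^*=\beta_y$, then for every $n$ and every estimator $\hat\beta$,
\begin{align*}
\sup_{\mathcal H_0\cup\mathcal H_1}E|\hat\beta-\beta^*|\ge|\beta_0-\beta_1|/2 .
\end{align*}
\end{pro}

The bound equals the risk of ignoring the data and reporting the midpoint. Table~\ref{tab:example} shows the mechanism. In population A, both strata have odds ratio 2 per unit of $Z$ and control mean 0. In population B, both strata have odds ratio 4 and case mean $1/3$. The pooled tables are identical. If the strata are finely interleaved in $X$ in an unknown pattern, a sample reveals only the pooled table.

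\begin{table}[ht]
\caption{Two populations with the same pooled frequencies} \label{tab:example}
\begin{center}
\begin{tabular}{ll|rrr|rrr}
\hline
 & & \multicolumn{3}{c|}{Population A} & \multicolumn{3}{c}{Population B}\\
 & $Z$ & $-1$ & $0$ & $1$ & $-1$ & $0$ & $1$\\ \hline
Stratum 1 & controls & 12 & 204 & 12 & 16 & 208 & 28\\
 & cases & 3 & 102 & 12 & 2 & 104 & 56\\
Stratum 2 & controls & 18 & 6 & 18 & 14 & 2 & 2\\
 & cases & 27 & 18 & 108 & 28 & 16 & 64\\ \hline
Pooled & controls & 30 & 210 & 30 & 30 & 210 & 30\\
 & cases & 30 & 120 & 120 & 30 & 120 & 120\\ \hline
\end{tabular}
\end{center}
\end{table}

Smoothness of $g^*$ limits such interleaving. To see how it can be used, put $\eta_y^*=\beta^{*\T}f_y(X)+g^*(X)$, and let $q_y(x)$ be the density of $X$ times $P(Y=y|X=x)$. The bias of $r_y$ is
\begin{gather}
\Gamma_y=E\{r_y(\beta^*)\}=\int D_y(x)\,m_y(x)\,\dif x, \label{eq:bias}\\
D_y=\me^{\sigma_y\eta_y^*}-\me^{\sigma_y\eta_y},\qquad m_y=q_y\,(f_y^*-f_y). \nonumber
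\end{gather}
When $D_y$ is smooth, we need not identify the correct mean model. It is enough to choose a model whose residual function $m_y$ is nearly orthogonal to smooth functions.

Let $J=\lfloor 2(\log_2n)/(d+4t)\rfloor$, and define
\begin{align*}
K(u)=\sum_{j=0}^Jc_j\,2^{jd/2}\exp(-4^j|u|^2/2),\qquad
c_j=\frac1{(1+J)^{1/2}}+\frac1{1+j}+\frac1{1+J-j}.
\end{align*}
Write $W_{yi}=1\{Y_i=y\}\{Z_i-f_y(X_i)\}$, and measure the lack of fit of $f_y$ by
\begin{align*}
T_y=\frac1{n(n-1)}\sum_{i\ne i'}W_{yi}^\T W_{yi'}\,K(X_i-X_{i'}).
\end{align*}
Let $\hat y=0$ if $T_0\le T_1$ and $\hat y=1$ otherwise. Our estimator is $\hat\beta_\TR=\hat\beta_{\hat y}$.

\begin{pro} \label{pro:upper}
For every law in $\mathcal P(s,t)$ and every $s$-admissible fit,
\begin{align*}
E|\hat\beta_\TR-\beta^*|\le Cn^{-1/2}+C\min\left[\epsilon_g,\ \delta_g\,\rho_n\left\{1+n^{1/2}\min(\epsilon_0,\epsilon_1)\right\}\right].
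\end{align*}
In particular, the risk is $O(\rho_n)$ if any one of $\epsilon_g$, $\epsilon_0$ and $\epsilon_1$ is $O(n^{-1/2})$.
\end{pro}

Four comments are in order. First, the bound can be averaged over a training sample. If the three working models are fitted on half of the data, the fits are $s$-admissible, and one of them has expected error $O(n^{-1/2})$, then the unconditional risk is $O(\rho_n)$.

Second, $\hat\beta_\TR$ does not depend on $s$, and it requires no nonparametric estimate of $g^*$ or of the density of $X$. The three terms in $c_j$ serve the cases $s=d/4$, $s>d/4$ and $s<d/4$, respectively. Each has a sum of squares that is bounded in $J$, so using all three together costs only a constant factor.

Third, the obstruction in Proposition~\ref{pro:impossible} concerns uniformity. Fix a law in $\mathcal P(0,0)$ and a $0$-admissible fit with $\min(\epsilon_g,\epsilon_0,\epsilon_1)=0$. Then $E|\hat\beta_\TR-\beta^*|=O(n^{-1/2})$, as shown after the proof of Proposition~\ref{pro:upper}, but the implied constant depends on the law. Pointwise asymptotics would therefore suggest that the third model comes at no cost. By contrast, the guarantee in Proposition~\ref{pro:DR} is uniform.

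Fourth, above the threshold the selection can be followed by ordinary Wald inference. Let $\hat H$ be the Hessian of $\ell_{\hat y}$ at $\hat\beta_\TR$, let $\hat G=E_n\{r_{\hat y}(\hat\beta_\TR)r_{\hat y}(\hat\beta_\TR)^\T\}$, and put $\hat V=\hat H^{-1}\hat G\hat H^{-1}$.

\begin{pro} \label{pro:wald}
Let $s>d/4$, and let $\hat y$ be computed from an independent sample of size $n$. Along any sequence of laws in $\mathcal P(s,t)$ and $s$-admissible fits such that $\delta_g\to0$ and $n^{1/2}\delta_g\min(\epsilon_0,\epsilon_1)\to0$,
\begin{align*}
n^{1/2}\,\hat V^{-1/2}(\hat\beta_\TR-\beta^*)\to N(0,I)\quad\mbox{in distribution}.
\end{align*}
\end{pro}

If one of the mean models has error $O(n^{-1/2})$, the only requirement is that the outcome fit be consistent in the sense $\delta_g\to0$, however slowly.

\section{Minimax considerations} \label{sec:minimax}

We next show that $\rho_n$ cannot be improved, by selection or by any other method, once $\mathcal Z$ has more than $p+1$ points.

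\begin{pro} \label{pro:lower}
Suppose that $\mathcal Z$ has at least $p+2$ points and that $L$ is sufficiently large, depending on $(\mathcal Z,d,s,t)$. There are constant vectors $f_0$ and $f_1$ such that, for all large $n$ and every estimator $\hat\beta$,
\begin{align*}
\sup\left\{E_P|\hat\beta-\beta^*|:\ P\in\mathcal P(s,t),\ \ f_0^*\equiv f_0\ \mbox{ or }\ f_1^*\equiv f_1\right\}\ge c\,\rho_n .
\end{align*}
\end{pro}

The bound applies to any two working mean models that contain these constants, such as linear models with intercepts, however they are fitted. With $s=t=0$ it rules out uniform consistency for every such $\mathcal Z$. With $0<t=s<d/4$ it gives $n^{-4s/(d+4s)}$, so the loss of the parametric rate does not depend on the exposure means being rougher than $g^*$.

It remains to treat a set $\mathcal Z$ of exactly $p+1$ points, which are then affinely independent. This covers a binary exposure, and a categorical exposure coded by indicators. Each point $f$ of the convex hull of $\mathcal Z$ is now the mean of a unique distribution $Q_f$ on $\mathcal Z$. Model (\ref{eq:model}) therefore gives
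\begin{align*}
f_0^*(X)=F\{\beta^*,f_1^*(X)\},\qquad
F(\beta,f)=\frac{\sum_zz\,\me^{-\beta^\T z}Q_f(z)}{\sum_z\me^{-\beta^\T z}Q_f(z)},
\end{align*}
and the case model can be converted into a second candidate for the control mean.

Project $f_1$ onto the convex hull, and split the sample into three nearly equal parts. On the first, compute $\hat\beta_1$ and put $f_0'=F(\hat\beta_1,f_1)$. On the second, keep whichever of $f_0$ and $f_0'$ has the smaller residual sum of squares among controls. On the third, compute $\hat\beta_0$ with the retained function, and call the result $\hat\beta_{\rm sat}$.

\begin{pro} \label{pro:saturated}
If $\mathcal Z$ has exactly $p+1$ points, then for every law in $\mathcal P(0,0)$ and every $0$-admissible fit,
\begin{align*}
E|\hat\beta_{\rm sat}-\beta^*|\le C\{n^{-1/2}+\epsilon_g\min(\epsilon_0,\epsilon_1)\}.
\end{align*}
\end{pro}

Together these results determine the price of triple robustness. Define
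\begin{align*}
\mathcal R_n=\sup_w\,\inf_{\hat\beta}\,\sup\left\{E_P|\hat\beta-\beta^*|:\ P\in\mathcal P(s,t),\ \min(\epsilon_g,\epsilon_0,\epsilon_1)\le n^{-1/2}\right\},
\end{align*}
where $w$ ranges over $s$-admissible fits, and $\hat\beta$ may depend on $w$, $s$, $t$ and $L$.

\begin{pro} \label{pro:minimax}
Let $0\le t\le s$ and $t<d/4$, and let $L$ be sufficiently large. As $n\to\infty$, $\mathcal R_n$ is of exact order $n^{-1/2}$ if $\mathcal Z$ has $p+1$ points, and of exact order $\rho_n$ otherwise.
\end{pro}

\section{Conclusion}

Modeling only the mean of the exposure gives two doubly robust estimators in model (\ref{eq:model}), one based on controls and one on cases. In the classes studied here, they can be merged with no loss in the uniform rate exactly when the exposure is saturated or $s>d/4$. Otherwise, prior knowledge of which mean model to trust improves the minimax rate.

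Our results assume a bounded exposure and an unknown covariate density, and they concern rates and not efficiency constants. For $s\le d/4$, we have not determined the rate when the true exposure means have smoothness $t>s$ or $t\ge d/4$.

\section{Appendix}

We use the following standard properties of $C^s=B^s_{\infty,\infty}$, $s>0$ (Bahouri et al.~2011, Sections 2.7--2.8). The space embeds continuously in $C^t$ for $t\le s$, and $\|uv\|_{C^s}\le C\|u\|_{C^s}\|v\|_{C^s}$. If $\Psi$ is smooth and $\Psi(0)=0$, then $\|\Psi(u)\|_{C^s}\le C'\|u\|_{C^s}$, where $C'$ depends only on $(d,s,\Psi)$ and a bound for $\sup|u|$. For $s=0$ these properties are elementary.

We also use Le Cam's two-mixture bound. For $y=0,1$, let $\mathbb P_y$ be a mixture of $n$-fold products of laws with $\beta^*=\beta_y$. Then the maximum risk of any estimator over these laws is at least
\begin{align}
\tfrac12\,|\beta_0-\beta_1|\,\{1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\}, \label{eq:lecam}
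\end{align}
where TV is total variation distance. This follows by integrating $|\hat\beta-\beta_0|+|\hat\beta-\beta_1|\ge|\beta_0-\beta_1|$ against $\min(\dif\mathbb P_0,\dif\mathbb P_1)$.

\vspace{.1in}
\noindent\textbf{Proof of Proposition~\ref{pro:DR}.}
Model (\ref{eq:model}) gives
\begin{align*}
E(I_{1-y}|Z,X)=\me^{\sigma_y(\beta^{*\T}R_y+\eta_y^*)}E(I_y|Z,X).
\end{align*}
Hence $\Gamma_y=E\{I_yD_y(X)R_y\}$, which is (\ref{eq:bias}). Since $|D_y|\le C(|\tilde\beta-\beta^*|+|g-g^*|)$, the Cauchy--Schwarz inequality gives
\begin{align}
|\Gamma_y|\le C\epsilon_g\epsilon_y . \label{eq:product}
\end{align}

On the ball $|\beta|\le2L$, the Hessian of $\ell_y$ is at least $cE_n(I_{1-y}R_yR_y^\T)$. The log odds are bounded, so
\begin{align*}
E(I_{1-y}R_yR_y^\T)\succeq cE(R_yR_y^\T)\succeq cE\{\var(Z|X)\}.
\end{align*}
By Chebyshev's inequality, outside an event of probability at most $C/n$ the Hessian is at least $cI$ throughout the ball. In that case the optimality condition $\nabla\ell_y(\hat\beta_y)^\T(\hat\beta_y-\beta^*)\le0$ yields
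\begin{align*}
c|\hat\beta_y-\beta^*|^2&\le\{\nabla\ell_y(\hat\beta_y)-\nabla\ell_y(\beta^*)\}^\T(\hat\beta_y-\beta^*)\\
&\le|E_n\{r_y(\beta^*)\}|\,|\hat\beta_y-\beta^*|.
\end{align*}
On the exceptional event the error is at most $3L$. As $r_y(\beta^*)$ is bounded, it follows that
\begin{align}
|\hat\beta_y-\beta^*|\le C|\Gamma_y|+V_y,\qquad V_y\ge0,\quad E(V_y)\le Cn^{-1/2}. \label{eq:pathwise}
\end{align}
Combine this with (\ref{eq:product}). \hfill$\Box$

\vspace{.1in}
\noindent\textbf{Proof of Proposition~\ref{pro:impossible}.}
The mean of a positive measure will refer to the mean after normalization. Take $f_0=0$ and $0<f_1<\min_y\tanh\beta_y$. Let $Q_y$ put mass 1 on each of $\pm1$, and mass $2f_1^{-1}\sinh\beta_y-2\cosh\beta_y>0$ on $0$. Then $Q_y$ has mean $f_0$, and $\me^{\beta_yz}Q_y(z)$ has mean $f_1$. Define the pooled table
\begin{align*}
\bar\lambda(0,z)=Q_1(z),\qquad \bar\lambda(1,z)=\me^{\beta_0z}Q_0(z),
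\end{align*}
and let $\Lambda$ be its total mass.

Fix $y$. The measures $\mu(z)=\bar\lambda(y,z)$ and $\mu'(z)=\me^{-\sigma_y\beta_yz}\bar\lambda(1-y,z)$ both have mean $f_y$. Choose $0<G_1<\min(\mu'/\mu)$ and $G_2>\max(\mu'/\mu)$, and put
\begin{align*}
u_1=\frac{G_2\mu-\mu'}{G_2-G_1},\qquad u_2=\frac{\mu'-G_1\mu}{G_2-G_1}.
\end{align*}
These measures are positive with mean $f_y$, and they satisfy $u_1+u_2=\mu$ and $G_1u_1+G_2u_2=\mu'$. For $i=1,2$, define a table by
\begin{align*}
\lambda_i(y,z)=u_i(z),\qquad \lambda_i(1-y,z)=G_i\,\me^{\sigma_y\beta_yz}u_i(z).
\end{align*}
Each table is logistic with slope $\beta_y$, and $\lambda_1+\lambda_2=\bar\lambda$.

Cut the cube into $2k$ equal slabs along its first coordinate. Give type 1 to $k$ slabs chosen uniformly at random, and type 2 to the rest. On slabs of type $i$, let $(Y,Z,X)$ have density $2\lambda_i/\Lambda$. Every such law is in $\mathcal H_y$, for some $L$ not depending on $k$.

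Points $x_1,\ldots,x_n$ with distinct first coordinates lie in distinct slabs for large $k$, and their types converge in distribution to independent fair draws. So as $k\to\infty$, the mixture density of the sample converges almost everywhere to the $n$-fold product of $\bar\lambda/\Lambda$. By Scheff\'e's lemma the convergence holds in total variation. The limit is the same for $y=0$ and $y=1$, and (\ref{eq:lecam}) gives the result. \hfill$\Box$

\vspace{.1in}
\noindent\textbf{Proof of Proposition~\ref{pro:upper}.}
Extend $m_y$ by zero outside the cube. Write $\|\cdot\|_2$ for the Lebesgue $L_2$ norm and $\mathcal F$ for the Fourier transform. We have
\begin{align}
\mathcal FK(\omega)=(2\pi)^{d/2}\sum_{j=0}^Jc_j2^{-jd/2}\exp(-4^{-j}|\omega|^2/2)\in(0,C]. \label{eq:FK}
\end{align}
Therefore
\begin{align*}
\theta_y=E(T_y)=(2\pi)^{-d}\int|\mathcal Fm_y|^2\,\mathcal FK\,\dif\omega
\end{align*}
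satisfies $0\le\theta_y\le C\|m_y\|_2^2\le C\epsilon_y^2$.

\emph{Step 1: the selected model has small $\theta$.} Integrating products of Gaussian functions gives
\begin{align*}
\|K\|_2^2\le C\sum_{j,j'}c_jc_{j'}2^{-|j-j'|d/2}\le C\sum_jc_j^2\le C .
\end{align*}
By (\ref{eq:FK}) we also have $\|K*m_y\|_2^2\le C\theta_y$. The residuals and the density of $X$ are bounded, so the variance formula for U-statistics gives
\begin{align*}
\var(T_y)\le C\left(n^{-1}\|K*m_y\|_2^2+n^{-2}\|K\|_2^2\right)\le C(\theta_y/n+n^{-2}).
\end{align*}
Put $\zeta_y=|T_y-\theta_y|/(\theta_y/n+n^{-2})^{1/2}$ and $\Xi=\sum_y(\zeta_y+\zeta_y^2/2)$. Then $E(\Xi)\le C$, and $|T_y-\theta_y|\le\theta_y/2+\Xi/n$ for both $y$. Because $T_{\hat y}=\min_yT_y$, we get $\theta_{\hat y}\le3\min_y\theta_y+4\Xi/n$. Hence
\begin{align}
E(\theta_{\hat y})\le C\{\min(\epsilon_0^2,\epsilon_1^2)+n^{-1}\}. \label{eq:select}
\end{align}
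This step uses no smoothness.

\emph{Step 2: a duality bound.} For $r>0$, let $S_r=\sum_{j=0}^J2^{j(d/2-2r)}/c_j$. We claim that, for any real function $D$ on the cube,
\begin{align}
\left|\int D\,m_y\,\dif x\right|\le C_r\|D\|_{C^r}\left\{(S_r\theta_y)^{1/2}+2^{-Jr}\|m_y\|_2\right\}, \label{eq:dual}
\end{align}
where $C_r$ depends only on $(d,r)$.

Assume $\|D\|_{C^r}=1$. After extending $D$ and multiplying by a fixed smooth cutoff, we may suppose that $D$ has norm at most $C_r$ on $\mathbb R^d$ and is supported in a fixed bounded set. With $\nu=\lfloor r\rfloor+1$, Plancherel's theorem applied to $\Delta_h^\nu D$ gives
\begin{align*}
\int|\me^{\mathrm i\omega^\T h}-1|^{2\nu}|\mathcal FD(\omega)|^2\,\dif\omega\le C_r|h|^{2r}.
\end{align*}
Let $\Omega_0=\{|\omega|_\infty\le1\}$ and $\Omega_j=\{2^{j-1}<|\omega|_\infty\le2^j\}$ for $j\ge1$. For $j\ge1$, take $h$ to be $2^{-j}$ times each coordinate vector in turn. At every $\omega\in\Omega_j$, one of these choices has $|\me^{\mathrm i\omega^\T h}-1|\ge2\sin(1/4)$. Thus $\int_{\Omega_j}|\mathcal FD|^2\le C_r2^{-2jr}$. The same bound holds for $j=0$, because $\|D\|_2\le C_r$.

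For $j\le J$, (\ref{eq:FK}) gives $\mathcal FK\ge c\,c_j2^{-jd/2}$ on $\Omega_j$. Consequently
\begin{align*}
\int_{|\omega|_\infty\le2^J}\frac{|\mathcal FD|^2}{\mathcal FK}\le C_rS_r,\qquad
\int_{|\omega|_\infty>2^J}|\mathcal FD|^2\le C_r2^{-2Jr}.
\end{align*}
Parseval's identity and the Cauchy--Schwarz inequality on these two regions prove (\ref{eq:dual}).

Bound $1/c_j$ by $1+j$, $(1+J)^{1/2}$ or $1+J-j$ according as $r$ is above, at or below $d/4$. In the last case use also $2^{J(d/2+2t)}\le n$. This gives
\begin{align}
S_r\le C_r\times\begin{cases}1,& r>d/4,\\ (1+J)^{3/2},& r=d/4,\\ n\,2^{-2J(r+t)},& r<d/4.\end{cases} \label{eq:S}
\end{align}

\emph{Step 3: the bias.} Put $U_y=(n\theta_y)^{1/2}$. We first show that
\begin{align}
\|m_y\|_2\le C2^{-Jt}(1+U_y). \label{eq:m}
\end{align}
For $t=0$ this holds because $m_y$ is bounded. For $t>0$, we have $\|f_y^*-f_y\|_{C^t}\le C$, since $t\le s$. Apply (\ref{eq:dual}) and (\ref{eq:S}) with $r=t$ to each coordinate of $f_y^*-f_y$. As $0\le q_y\le L$,
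\begin{align*}
\|m_y\|_2^2\le L\int(f_y^*-f_y)^\T m_y\,\dif x\le C\left(2^{-2Jt}U_y+2^{-Jt}\|m_y\|_2\right),
\end{align*}
which implies (\ref{eq:m}).

Now let $s>0$. Writing $D_y=\me^{\sigma_y\eta_y}\{\me^{\sigma_y(\eta_y^*-\eta_y)}-1\}$ shows that $\|D_y\|_{C^s}\le C\delta_g$. From (\ref{eq:S}) and $2^{-J}\le2n^{-2/(d+4t)}$, we have $S_s\le Cn\rho_n^2$ and $2^{-J(s+t)}\le C\rho_n$ in all three cases of (\ref{eq:rate}). So (\ref{eq:dual}) with $r=s$, together with (\ref{eq:m}), gives
\begin{align*}
|\Gamma_y|\le C\delta_g\rho_n(1+U_y).
\end{align*}
This also holds for $s=0$ by (\ref{eq:product}), since then $\rho_n=1$. By (\ref{eq:select}) and Jensen's inequality,
\begin{align}
E|\Gamma_{\hat y}|\le C\delta_g\rho_n\{1+n^{1/2}\min(\epsilon_0,\epsilon_1)\}. \label{eq:selected-bias}
\end{align}
Moreover, $|\Gamma_{\hat y}|\le C\epsilon_g$ by (\ref{eq:product}). Finally, (\ref{eq:pathwise}) gives $|\hat\beta_\TR-\beta^*|\le C|\Gamma_{\hat y}|+V_0+V_1$. Taking expectations completes the proof. \hfill$\Box$

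\vspace{.1in}
\noindent\textbf{Proof of the pointwise statement in the third comment.}
If $\epsilon_g=0$ or $\epsilon_0=\epsilon_1=0$, then $\Gamma_0=\Gamma_1=0$, and (\ref{eq:pathwise}) suffices. Otherwise, by symmetry, suppose $\epsilon_0=0<\epsilon_1$. Then $\Gamma_0=0$ and $\|m_1\|_2>0$. Since $c_0\ge1$, the term $j=0$ in (\ref{eq:FK}) bounds $\theta_1$ below by a positive number not depending on $n$. By (\ref{eq:select}), $P(\hat y=1)\le E(\theta_{\hat y})/\theta_1=O(n^{-1})$. Now apply (\ref{eq:pathwise}). \hfill$\Box$

\vspace{.1in}
\noindent\textbf{Proof of Proposition~\ref{pro:wald}.}
By (\ref{eq:selected-bias}), $n^{1/2}\Gamma_{\hat y}\to0$ in probability. Since $\hat y$ is independent of the estimation sample, it suffices to treat nonrandom sequences $y=y_n$ with $n^{1/2}\Gamma_y\to0$.

For such a sequence, (\ref{eq:pathwise}) gives $\hat\beta_y-\beta^*=O_p(n^{-1/2})$. With probability tending to one, $\hat\beta_y$ is therefore an interior point and solves $E_n\{r_y(\beta)\}=0$. Put
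\begin{align*}
H=E(I_{1-y}\me^{-\sigma_y\beta^{*\T}R_y}R_yR_y^\T),\qquad G=E\{r_y(\beta^*)r_y(\beta^*)^\T\}.
\end{align*}
The eigenvalues of both matrices lie in $[c,C]$. For $H$ this follows from the proof of Proposition~\ref{pro:DR}. For $G$ it holds because the scalar multiplying $R_y$ in $r_y$ is bounded away from zero and infinity in absolute value.

The function $r_y$ and its first two derivatives in $\beta$ are uniformly bounded on the ball. Taylor expansion and Chebyshev's inequality then give $\hat H-H=o_p(1)$, $\hat G-G=o_p(1)$, and
\begin{align*}
n^{1/2}(\hat\beta_y-\beta^*)=\sigma_yH^{-1}n^{1/2}\left[E_n\{r_y(\beta^*)\}-\Gamma_y\right]+o_p(1).
\end{align*}
The summands are bounded and have variance $G+o(1)$. The Lindeberg--Feller theorem completes the proof. \hfill$\Box$

\vspace{.1in}
\noindent\textbf{Proof of Proposition~\ref{pro:lower}.}
In this proof $\tau>0$ is a small constant, and $c$ and $C$ do not depend on $\tau$ or $L$. Choose $p+2$ points of $\mathcal Z$ that affinely span $\mathbb R^p$. Sums over $z$ run over these points. Let $Q$ be the uniform distribution on them, and let $f_0$ be its mean.

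\emph{Step 1: the parametric bound.} Let $X$ be uniform and independent of $(Y,Z)$, and let $(Y,Z)$ have probabilities proportional to $\me^{y\beta^\T z}Q(z)$. Then $\beta^*=\beta$, $g^*=0$ and $f_0^*=f_0$. The laws with $\beta=0$ and $|\beta|=\tau n^{-1/2}$ have Kullback--Leibler divergence at most $C\tau^2/n$. Pinsker's inequality and (\ref{eq:lecam}) give a lower bound of order $n^{-1/2}$. This settles the case $s>d/4$. From now on let $s\le d/4$.

\emph{Step 2: a pooled table compatible with two slopes.} Choose $v\ne0$ with $\sum_zv(z)=0$ and $\sum_zzv(z)=0$. The function
\begin{align*}
\psi(\beta)=\sum_z\me^{\beta^\T z}v(z)\Big/\sum_z\me^{\beta^\T z}Q(z)
\end{align*}
vanishes at $0$. It is not identically zero, because distinct exponentials are linearly independent. So we can fix $\beta_1$ with $\nabla\psi(\beta_1)\ne0$. Let $f_1$ be the mean of $\me^{\beta_1^\T z}Q(z)$, and put
\begin{align*}
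\Phi(\beta,\kappa)=\sum_z(z-f_1)\,\me^{\beta^\T z}\{Q(z)+\kappa v(z)\}.
\end{align*}
At $(\beta_1,0)$ we have $\Phi=0$. There the derivative in $\beta$ is the positive definite matrix $\sum_z(z-f_1)(z-f_1)^\T\me^{\beta_1^\T z}Q(z)$, and the derivative in $\kappa$ is a positive multiple of $\nabla\psi(\beta_1)$. By the implicit function theorem, for each small $\kappa>0$ there is $\beta_0$ with $\Phi(\beta_0,\kappa)=0$ and
\begin{align}
c\kappa\le|\beta_0-\beta_1|\le C\kappa . \label{eq:gap}
\end{align}

Define $\bar\lambda(0,z)=Q(z)$ and $\bar\lambda(1,z)=\me^{\beta_0^\T z}\{Q(z)+\kappa v(z)\}$. Define $v_0$ and $v_1$ by
\begin{align}
\bar\lambda(y,z)+\kappa v_y(z)=\me^{-\sigma_y\beta_y^\T z}\,\bar\lambda(1-y,z). \label{eq:v}
\end{align}
Then $v_0=v$ and $c\le\bar\lambda\le C$, and $|v_1|\le C$ by (\ref{eq:gap}). Moreover,
\begin{align}
\sum_z(z-f_y)\bar\lambda(y,z)=\sum_z(z-f_y)v_y(z)=0. \label{eq:means}
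\end{align}
For $y=0$ this follows from the choice of $v$. For $y=1$ it follows from $\Phi(\beta_0,\kappa)=\Phi(\beta_1,0)=0$.

\emph{Step 3: random perturbations.} Put $k_j=2^{jd}$. Then $k_J$ is of order $n^{2d/(d+4t)}$, and this exponent exceeds 1. Let
\begin{align*}
\mathcal J=\{J\}\ \mbox{ if } s<d/4,\qquad \mathcal J=\{j\le J:\ k_j^3\ge n^2k_J\}\ \mbox{ if } s=d/4 .
\end{align*}
Let $N$ be the size of $\mathcal J$ and $j_0$ its smallest element. For large $n$ we have $k_{j_0}\ge n$, and in the second case $N$ is of order $\log n$.

Take a smooth $\varphi$ supported in $[-1,1]^d$ with $\sum_{l\in\mathbb Z^d}\varphi^2(x-l)=1$. With independent uniform signs $\xi_{jl}$, put $\xi_j(x)=\sum_l\xi_{jl}\varphi(2^jx-l)$, and define
\begin{gather*}
a(x)=\sum_{j\in\mathcal J}a_j\xi_j(x),\qquad b(x)=\sum_{j\in\mathcal J}b_j\xi_j(x),\\
a_j=\tau2^{-js},\qquad b_j=\tau k_j^{1/4}n^{-1/2}N^{-1/4}.
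\end{gather*}
Both functions have mean zero, and $E\{a(x)b(x)\}=\sum_ja_jb_j$ at every $x$. We use this number as $\kappa$ in Step 2.

By the definition of $J$, we have $k_j^{1/4}n^{-1/2}\le2^{-jt}$ for $j\le J$, and the two sides are of the same order at $j=J$. Hence in both cases
\begin{align}
c\tau^2\rho_n\le\kappa\le C\tau^2\rho_n . \label{eq:kappa}
\end{align}
In particular, $\kappa$ is small when $\tau$ is small.

Put $A=\sum_ja_j$ and $B=\sum_jb_j$. Summing a geometric series gives $B\le C\tau k_J^{1/4}n^{-1/2}\le C\tau$. The same bound holds for $A$. For $s<d/4$ this is because $s\ge t$. For $s=d/4$ it is because $A\le C\tau k_{j_0}^{-1/4}$ and $k_J\ge k_{j_0}\ge n$. These bounds and the definition of $\mathcal J$ give, in both cases,
\begin{align}
n^2A^2(A+B)^2/k_{j_0}\le C\tau^4 . \label{eq:AB}
\end{align}

We have $|a|\le CA$ and $|b|\le CB$. For each fixed order $\nu$, also $|\Delta_h^\nu\xi_j|\le C\min\{1,(2^j|h|)^\nu\}$. Summing over $j$, with $a_j=\tau2^{-js}$ and $b_j\le\tau2^{-jt}$, shows that $\|a\|_{C^s}\le C\tau$ and $\|b\|_{C^t}\le C\tau$. When $s$ or $t$ is zero, the corresponding bound follows from $A+B\le C\tau$.

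\emph{Step 4: two families of laws.} For hypothesis $y\in\{0,1\}$, define
\begin{align*}
\lambda(y,z,x)&=\bar\lambda(y,z)+b(x)v_y(z),\\
\lambda(1-y,z,x)&=\me^{\sigma_y\beta_y^\T z}\{1+a(x)\}\,\lambda(y,z,x).
\end{align*}
For small $\tau$, we have $c\le\lambda\le C$, and $\lambda$ has total mass at least $1/2$. Let $P_\lambda$ be the normalized law. It satisfies (\ref{eq:model}) with $\beta^*=\beta_y$ and $g^*=\sigma_y\log(1+a)$, and (\ref{eq:means}) gives $f_y^*\equiv f_y$.

The other mean $f_{1-y}^*$ is a ratio of affine functions of $b$, with bounded coefficients and a denominator bounded away from zero. So $\|g^*\|_{C^s}$ and $\|f_{1-y}^*\|_{C^t}$ are bounded. The bounds on $\lambda$ give the density and variance conditions. Thus $P_\lambda\in\mathcal P(s,t)$ when $L$ is large.

By (\ref{eq:v}), the mean of $\lambda$ over the signs is $\bar\lambda$ under both hypotheses. More precisely, at response $1-y$,
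\begin{align*}
\lambda-\bar\lambda=\me^{\sigma_y\beta_y^\T z}\{bv_y(z)+a\bar\lambda(y,z)+(ab-\kappa)v_y(z)\}.
\end{align*}
We may therefore write, at either response,
\begin{align}
\lambda-\bar\lambda=b(x)\,u+e,\qquad E(e)=0,\quad |e|\le CA, \label{eq:split}
\end{align}
where $u$ is a bounded nonrandom function of the response and $z$.

\emph{Step 5: the mixtures are close.} Consider a Poisson process with intensity $4n\lambda$, mixed over the signs. Let $\chi^2$ be its chi-squared divergence from the Poisson process with intensity $4n\bar\lambda$. Let primes denote an independent copy of the signs. The Poisson likelihood ratio formula and (\ref{eq:split}) give
\begin{align*}
1+\chi^2&=E\exp\left\{4n\int\sum\frac{(\lambda-\bar\lambda)(\lambda'-\bar\lambda)}{\bar\lambda}\,\dif x\right\}\\
&=E\exp\left\{4n\gamma\int bb'\,\dif x+4n\int\Upsilon\,\dif x\right\}.
\end{align*}
Here the sum is over the response and $z$, the integrals are over the cube, $\gamma=\sum u^2/\bar\lambda\le C$, and $\Upsilon=\sum(bue'+b'ue+ee')/\bar\lambda$. At each $x$, $\Upsilon$ has mean zero and $|\Upsilon|\le CA(A+B)$. By the Cauchy--Schwarz inequality, we may treat the two terms in the exponent separately, with $8n$ in place of $4n$.

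For the term in $\Upsilon$, cut the cube into $k_{j_0}$ cells of side $2^{-j_0}$. Group the cells into $4^d$ classes by their indices modulo 4. Distinct cells of one class involve disjoint sets of signs. So the integrals of $\Upsilon$ over these cells are independent, centered, and bounded by $CA(A+B)/k_{j_0}$. H\"older's inequality across classes, Hoeffding's lemma within classes, and (\ref{eq:AB}) give
\begin{align*}
E\exp\left(8n\int\Upsilon\,\dif x\right)\le\exp\{Cn^2A^2(A+B)^2/k_{j_0}\}\le\exp(C\tau^4).
\end{align*}

For the other term, write $\int bb'\,\dif x=\xi^\T M\xi'$, where $\xi$ is the vector of signs. For levels $j\le j'$, the corresponding block of $M$ has at most $Ck_{j'}$ nonzero entries, each bounded by $Cb_jb_{j'}/k_{j'}$. Hence the Frobenius norm satisfies
\begin{align*}
\|M\|_F^2\le C\sum_{j\le j'}\frac{b_j^2b_{j'}^2}{k_{j'}}=\frac{C\tau^4}{n^2N}\sum_{j\le j'}2^{-(j'-j)d/2}\le\frac{C\tau^4}{n^2},
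\end{align*}
where $j$ and $j'$ range over $\mathcal J$. Since $\cosh x\le\me^{x^2/2}$, replacing first $\xi$ and then $\xi'$ by standard normal vectors can only increase the exponential moment. With $\mu_i$ the singular values of $M$, and for small $\tau$,
\begin{align*}
E\exp(8n\gamma\,\xi^\T M\xi')\le\prod_i(1-64n^2\gamma^2\mu_i^2)^{-1/2}\le(1-C\tau^4)^{-1/2}.
\end{align*}
Thus $\chi^2\le C\tau^4$ under each hypothesis, and the two Poisson mixtures are within $C\tau^2$ in total variation.

Given $\lambda$, the number of points is Poisson with mean at least $2n$. By Chebyshev's inequality, it is below $n$ with probability at most $2/n$. When it is at least $n$, a sequence of $n$ points drawn at random without replacement has law $P_\lambda^n$. Applying this operation to both Poisson mixtures shows that the two mixtures of $P_\lambda^n$ are within $C\tau^2+4/n$ in total variation. Fix $\tau$ so that this is at most $1/2$ for large $n$. The result follows from (\ref{eq:lecam}), (\ref{eq:gap}) and (\ref{eq:kappa}). \hfill$\Box$

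\vspace{.1in}
\noindent\textbf{Proof of Proposition~\ref{pro:saturated}.}
Projection does not increase $\epsilon_1$. The functions used below are bounded by $C$, and boundedness is all that the proof of Proposition~\ref{pro:DR} requires of a fit. For a function $f$, put $e(f)=E^{1/2}\{I_0|f(X)-f_0^*(X)|^2\}$. This is equivalent to the unweighted error, because $P(Y=0|X)\ge c$.

The map $F$ is Lipschitz on the product of $\{|\beta|\le2L\}$ and the convex hull of $\mathcal Z$. So $e(f_0')\le C(|\hat\beta_1-\beta^*|+\epsilon_1)$, and Proposition~\ref{pro:DR} gives $E\{e(f_0')\}\le C(n^{-1/2}+\epsilon_1)$.

Condition on the first part of the sample, and write $e=e(f_0)$ and $e'=e(f_0')$. The variable
\begin{align*}
I_0\left(|Z-f_0|^2-|Z-f_0'|^2\right)=I_0(f_0'-f_0)^\T(2Z-f_0-f_0')
\end{align*}
has mean $e^2-e'^2$ and second moment at most $C(e+e')^2$. Let $\zeta$ be the deviation of its average over the second part from this mean. If $e\ne e'$ and the worse function is retained, then $|e^2-e'^2|\le|\zeta|$, that is, $|e-e'|\le|\zeta|/(e+e')$. The retained function therefore has conditional expected error at most $\min(e,e')+Cn^{-1/2}$.

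Its unconditional expected error is then at most $C\{n^{-1/2}+\min(\epsilon_0,\epsilon_1)\}$. Apply Proposition~\ref{pro:DR} to the third part, conditionally on the first two, and use $\epsilon_g\le C$. \hfill$\Box$

\vspace{.1in}
\noindent\textbf{Proof of Proposition~\ref{pro:minimax}.}
The upper bounds follow from Propositions~\ref{pro:upper} and~\ref{pro:saturated}, since $\epsilon_g$, $\epsilon_y$ and $\delta_g$ are bounded. If $\mathcal Z$ has at least $p+2$ points, the lower bound is Proposition~\ref{pro:lower} with the constant fit $w=(0,0,f_0,f_1)$. If it has $p+1$ points, Step 1 of that proof applies with $Q$ uniform on $\mathcal Z$. \hfill$\Box$

\vspace{.25in}
\centerline{\bf\Large References}

\begin{description}\addtolength{\itemsep}{-.05in}

\item Bahouri, H., Chemin, J.-Y., and Danchin, R. (2011) {\em Fourier Analysis and Nonlinear Partial Differential Equations}, Springer, Heidelberg.

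\item Bonvini, M., Kennedy, E.H., Dukes, O., and Balakrishnan, S. (2024) ``Doubly-robust inference and optimality in structure-agnostic models with smoothness,'' arXiv:2405.08525.

\item Chen, H.Y. (2007) ``A semiparametric odds ratio model for measuring association,'' {\em Biometrics}, 63, 413--421.

\item Cui, Y. and Tchetgen Tchetgen, E.J. (2024) ``Selective machine learning of doubly robust functionals,'' {\em Biometrika}, 111, 517--535.

\item Dukes, O., Vansteelandt, S., and Whitney, D. (2021) ``On doubly robust inference for double machine learning in semiparametric regression,'' arXiv:2107.06124.

\item Han, P. and Wang, L. (2013) ``Estimation with missing data: Beyond double robustness,'' {\em Biometrika}, 100, 417--430.

\item Ingster, Y.I. and Suslina, I.A. (2003) {\em Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer, New York.

\item Liu, M., Zhang, Y., and Zhou, D. (2021) ``Double/debiased machine learning for logistic partially linear model,'' {\em Econometrics Journal}, 24, 559--588.

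\item Robins, J.M. and Ritov, Y. (1997) ``Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models,'' {\em Statistics in Medicine}, 16, 285--319.

\item Robins, J.M., Sued, M., Lei-Gomez, Q., and Rotnitzky, A. (2007) ``Comment: Performance of double-robust estimators when `inverse probability' weights are highly variable,'' {\em Statistical Science}, 22, 544--559.

\item Robins, J.M., Tchetgen Tchetgen, E.J., Li, L., and van der Vaart, A. (2009) ``Semiparametric minimax rates,'' {\em Electronic Journal of Statistics}, 3, 1305--1321.

\item Tan, Z. (2019) ``On doubly robust estimation for logistic partially linear models,'' arXiv:1901.09138.

\item Tan, Z. (2020) ``Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data,'' {\em Biometrika}, 107, 137--158.

\item Tang, R. and Yang, Y. (2023) ``Minimax nonparametric two-sample test under adversarial losses,'' {\em Proceedings of the 26th International Conference on Artificial Intelligence and Statistics}.

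\item Tchetgen Tchetgen, E.J., Robins, J.M., and Rotnitzky, A. (2010) ``On doubly robust estimation in a semiparametric odds ratio model,'' {\em Biometrika}, 97, 171--180.

\end{description}

\end{document}
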